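\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{A Short Proof of the Coverage Theorem for the DARPA Network Challenge Game in Euclidean Spaces and Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit a game of Chitnis, Hajiaghayi, Katz and Mukherjee, in which players with risk aversion factor
$0<r<1$ form groups to search for a balloon. Their main theorem says that in a Nash Equilibrium a \emph{richest} group
covers a constant fraction of the region covered by all the players: $1/(1+2(1-r))$ on the line, $3^{-d}$ in
$\mathbb{R}^d$, and a fraction depending on $r$ and the degree in a regular graph. We derive all three bounds from one
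inequality. A single short argument handles the line and $\mathbb{R}^d$ together. It gives the fraction
$(1+2(1-r)^{1/d})^{-d}$, which equals their constant on the line and always exceeds $3^{-d}$.

The same authors also state a refined Euclidean constant. We prove it for $d=2,3$, and show that for each fixed $r$ it is
false in all sufficiently large dimensions: the best possible guarantee is $2^{-d/2+O_r(\sqrt d)}$.
\end{abstract}

\section{Introduction}

A crowd can search a large region quickly if its members pool what they see. A prize attracts searchers, but it also gives
them a reason to stay apart, since every new teammate takes a share. It is natural to ask whether the crowd can settle into
many teams, none of which sees much of the region.

\medskip
\textbf{The DARPA Network Challenge:} In this 2009 contest, teams raced to locate ten balloons in the United
States~\cite{pickard}. Chitnis, Hajiaghayi, Katz and Mukherjee~\cite{chkm} modeled it as a game among players with risk
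aversion factor $0<r<1$. Their main theorem says that in a Nash Equilibrium, a richest group covers at least the following
fraction of the region covered by all the players. We list our constants next to theirs.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ll|l}
Topology & Constant in~\cite{chkm} & & This paper\\ \hline
Line & $\frac{1}{1+2(1-r)}$ & (Theorem 4.3) & the case $d=1$ of the next row\\
$\mathbb{R}^d$ & $3^{-d}$ & (Theorem 5.3) & $(1+2(1-r)^{1/d})^{-d}$\\
$f$-regular graph, $f\ge1$ & $\frac{r(f+1)}{f-1+r(f+1)}$ & (Theorem 6.2) & the larger of that constant and $r$
\end{tabular}
\end{center}

Theorem 5.6 of~\cite{chkm} states a refinement of the constant $3^{-d}$. That refinement cannot be proved as stated,
because it is false in high dimensions. We prove it for $d=2,3$, give a counterexample for every fixed $r$ and all large
$d$, and determine the correct exponential rate. We do not settle all the dimensions in between.

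\medskip
\textbf{Related Work:} The only earlier proof of the main theorem that we know is the one in~\cite{chkm}. It bounds the
contribution of an outsider separately in each topology. On the line it then analyzes the internal and external gaps of the
group. In $\mathbb{R}^d$ it assigns each point to its \emph{nearest} member, proves that the resulting cells are star-shaped,
and shows that the contracted cells are disjoint using the equality case of the triangle inequality. We keep the outsider
bound (Lemma~\ref{lem:outsider}) and the idea of contracting cells, and we condense their double count for graphs. However, we
assign each point to the \emph{first} member that is close enough. Disjointness then takes one triangle inequality, and the
line needs no argument of its own.

The geometric ideas are known in analysis. Bounds on the volume growth of parallel sets go back to Kneser~\cite{kneser} and,
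for general norms, to Stach\'o~\cite{stacho}. A recent proof for balls of unequal radii is given by
M.~Mukherjee~\cite[Lemma 3.1]{mukherjee}. Closest to our argument is the covering step in the proof of a maximal function
estimate of Hagelstein and Parissis~\cite[Theorem 3]{hp}. The small inscribed ball, the resulting dilation factor, and the
device of making balls disjoint in a fixed order all appear there. Our contribution in Section~\ref{sec:euclid} is to observe
that the equilibrium condition is exactly the hypothesis this step needs, so that it replaces both geometric arguments
of~\cite{chkm}. We prove every step, and no cited result is used as a black box.

\medskip
\textbf{Organization of the paper:} Section~\ref{sec:model} recalls the model and proves the outsider bound.
Sections~\ref{sec:euclid} and~\ref{sec:graph} treat Euclidean spaces and regular graphs, which completes the proof of the main
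theorem. Section~\ref{sec:high} and the Appendix concern only the refined constant and its correction.

\section{The Model}
\label{sec:model}

We use the model of~\cite{chkm}. There are finitely many players, and player $x$ covers a set $B_x$. In $\mathbb{R}^d$ this is
the closed unit ball around his location, and $\Vol$ is Lebesgue measure. In a regular graph the players are the vertices,
$B_x$ is the closed neighborhood of $x$, and $\Vol$ counts vertices. In both cases all the sets $B_x$ have the same volume $V$.
A set $S$ of players covers $A_S=\bigcup_{x\in S}B_x$, and $A$ denotes the region covered by all the players together.

The players are partitioned into \emph{groups}. With prize $M$ and risk aversion factor $0<r<1$, each member of a group $S$ has
expected utility $(M/|S|)^{1-r}\Vol(A_S)/\Vol(A)$. We drop the factors that do not depend on $S$ and write
\[
u(S)=\frac{\Vol(A_S)}{|S|^{1-r}}.
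\]
The partition is a \emph{Nash Equilibrium} if neither of the following is possible:
\begin{enumerate}
\item Two groups \emph{merge}, and all their members strictly gain.
\item A player \emph{defects} to another group, and both he and the members of that group strictly gain.
\end{enumerate}
All our results hold whether or not a player may also defect to an empty group.

\begin{definition}
A group of the partition is \textbf{richest} if no group of the partition has a larger value of $u$.
\end{definition}

The next lemma is the only fact about equilibria that the main theorem needs.

\begin{lemma}
\label{lem:outsider}
If $S$ is a richest group in a Nash Equilibrium, then $\Vol(B_x\setminus A_S)<(1-r)V$ for every player $x$.
\end{lemma}
\begin{proof}
This is clear for $x\in S$. A player $x\notin S$ currently gets at most $u(S)$, so $u(S\cup\{x\})\le u(S)$, or else he would
defect to $S$. With $n=|S|$, this says
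\[
\Vol(B_x\setminus A_S)\le\Big(\big(1+\tfrac1n\big)^{1-r}-1\Big)\Vol(A_S)<\frac{1-r}{n}\cdot nV,
\]
where the last step uses Bernoulli's inequality and $\Vol(A_S)\le nV$.
\end{proof}

\section{The Euclidean $d$-dimensional Case}
\label{sec:euclid}

In this section we treat every dimension $d\ge1$ at once. We cut $A$ into pieces and shrink them so that they fit disjointly
inside $A_S$.

\begin{theorem}
\label{thm:euclid}
For players in $\mathbb{R}^d$, every richest group $S$ in a Nash Equilibrium satisfies
\[
\frac{\Vol(A_S)}{\Vol(A)}\ \ge\ \frac{1}{\big(1+2(1-r)^{1/d}\big)^d}.
\]
\end{theorem}
\begin{proof}
Let $\theta=(1-r)^{1/d}$ and $t=1+2\theta$, and let $s_1,\dots,s_n$ be the locations of the members of $S$. Take $y\in A$, say
$y\in B_x$. Shrinking $B_x$ towards $y$ by the factor $\theta$ gives a ball inside $B_x$ which contains $y$ and has diameter
$2\theta$ and volume $(1-r)V$. By Lemma~\ref{lem:outsider} this ball meets $A_S$. Hence $\|y-s_j\|\le t$ for some $j$.

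Let $P_j$ be the set of $y\in A$ for which $j$ is the least such index. Shrink $P_j$ towards $s_j$ by the factor $1/t$ to get
$Q_j\subseteq B_{s_j}$. Each point moves by at most $t-1$, and it started at distance more than $t$ from every $s_i$ with
$i<j$. So $Q_j$ misses $B_{s_i}\supseteq Q_i$ for all $i<j$. The $Q_j$ are therefore disjoint subsets of $A_S$, and
\[
\Vol(A)=\sum_j\Vol(P_j)=t^d\sum_j\Vol(Q_j)\le t^d\Vol(A_S).\qedhere
\]
\end{proof}

For $d=1$ the bound is $\frac{1}{1+2(1-r)}$, which is Theorem 4.3 of~\cite{chkm}. Since $t<3$, it also strictly improves their
Theorem 5.3 for all $d$ and $r$. We note that the proof applies unchanged to the unit balls of any norm.

\section{The Graph Case}
\label{sec:graph}

In this section it is enough to sum Lemma~\ref{lem:outsider} over the vertices. The second constant below is that of Theorem 6.2
of~\cite{chkm}, and the first is larger when $r(f+1)>2$.

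\begin{theorem}
\label{thm:graph}
In an $f$-regular graph with $f\ge1$, every richest group $S$ in a Nash Equilibrium satisfies
\[
\frac{|A_S|}{|A|}\ \ge\ \max\Big\{r,\ \frac{r(f+1)}{f-1+r(f+1)}\Big\}.
\]
\end{theorem}
\begin{proof}
Every vertex lies in exactly $f+1$ closed neighborhoods, so
\[
(f+1)|A_S|=\sum_{x\in A}|B_x\cap A_S|.
\]
By Lemma~\ref{lem:outsider} each term exceeds $r(f+1)$, which gives the first bound. Each term with $x\in A_S$ is also at least
$2$, because such an $x$ has a neighbor in $A_S$. Hence $(f+1)|A_S|\ge 2|A_S|+r(f+1)(|A|-|A_S|)$, which rearranges to the second
bound.
\end{proof}

\section{The Refined Euclidean Constant}
\label{sec:high}

In this section we examine Theorem 5.6 of~\cite{chkm}. For $d\ge2$ it asserts that every Nash Equilibrium in $\mathbb{R}^d$ has
a group covering at least the fraction
\begin{equation}
\label{eq:claim}
(1+2\delta)^{-d},\qquad\text{where }\ \delta^2=1-\Big(\frac{r}{2d}\Big)^{2/(d-1)},\quad \delta>0.
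\end{equation}
Theorem~\ref{thm:euclid} proves this whenever $(1-r)^{1/d}\le\delta$. That includes $d=2,3$ and all $r$, since then
\[
(1-r)^{2/d}\le1-\frac{2r}{d}\le1-\frac{r}{2d}\le\delta^2 .
\]

The argument in~\cite{chkm} passes from $\Vol(B_x\cap A_S)\ge rV$ to the existence of a single member $s\in S$ with
$\Vol(B_x\cap B_s)\ge rV$. This does not follow, as the overlap may be spread over many members. The next theorem shows that
the gap cannot be repaired in general.

\begin{theorem}$[\star]$\footnote{Results marked $\star$ are proved in the Appendix. The main theorem does not depend on them.}
\label{thm:counter}
Let $d\ge1$, $0<r<1$ and $c_r=\frac{32}{1-r}+2^{1+1/r}+4$. There are players at distinct points of $\mathbb{R}^d$ and a Nash
Equilibrium in which the fraction of $A$ covered by each group is less than
\[
c_r\,2^{-d/2}\exp\Big(\sqrt{\tfrac d2\ln\tfrac{8}{1-r}}\Big).
\]
\end{theorem}

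Fix $r$. Since $\delta^2\le\frac{2\ln(2d/r)}{d-1}\to0$, the fraction~\eqref{eq:claim} is $2^{-o(d)}$. So
Theorem~\ref{thm:counter} contradicts the assertion for all large $d$. For example, let $r=\frac12$ and $d=1000$. Then
$\delta<0.13$ and~\eqref{eq:claim} exceeds $e^{-232}$, while each group above covers a fraction less than $e^{-300}$.

The following bound is a correct replacement. It shows that the rate $2^{-d/2}$ is exact for fixed $r$.

\begin{theorem}$[\star]$
\label{thm:rate}
For players in $\mathbb{R}^d$, every richest group $S$ in a Nash Equilibrium satisfies
\[
\frac{\Vol(A_S)}{\Vol(A)}\ \ge\ \frac r2\,2^{-d/2}\exp\Big(-\sqrt{\tfrac d2\ln\tfrac2r}\Big).
\]
\end{theorem}

\section{Conclusions and Open Problems}

In this paper we have obtained the coverage theorem of~\cite{chkm} from one inequality, followed by a shrinking argument in
$\mathbb{R}^d$ and a summation in regular graphs. We have also shown that, for fixed $0<r<1$, the best fraction that can be
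guaranteed in $\mathbb{R}^d$ is $2^{-d/2+O_r(\sqrt d)}$, both for a richest group and for the group with the largest coverage.

We do not know the least dimension in which~\eqref{eq:claim} fails for some $r$; it lies between $4$ and $1000$. We also leave
open the optimal constant in the plane as a function of $r$.

\appendix

\section{Omitted Proofs from Section~\ref{sec:high}}

We scale the volume so that $V=1$. The closed ball $B(y,\rho)$ with center $y$ and radius $\rho$ then has volume $\rho^d$. Both
proofs use the standard device of enclosing a cap in a smaller ball (see~\cite[Lecture 2]{ball}).

\begin{lemma}
\label{lem:cap}
For $0<\varepsilon<1$ there is $R\ge1$ with $R^d\le2^{d/2}\exp\big(\sqrt{\frac d2\ln\frac1\varepsilon}\big)$ such that
\[
\Vol\big(B(x,1)\setminus B(y,R)\big)\le\varepsilon\qquad\text{whenever }\|x-y\|\le1.
\]
\end{lemma}
\begin{proof}
Let $h=\sqrt{\frac2d\ln\frac1\varepsilon}$ and $R=\sqrt{2+2h}$. Then $R^d\le2^{d/2}e^{hd/2}$, which is the stated bound. We may
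assume $y=0$. If $\|z\|\le1$ and $\|x+z\|>R$, then $\langle x,z\rangle>h$, and so
$\|z-hx\|^2<1-2h^2+h^2\le e^{-h^2}$. Thus all such $z$ lie in a ball of volume $e^{-dh^2/2}=\varepsilon$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:counter}}
As in the graph example of~\cite[Lemma 6.4]{chkm}, all the groups will cover a common core, and each will cover only a little
more.

\begin{proof}
Let $\varepsilon=\frac{1-r}{8}$ and take $R$ from Lemma~\ref{lem:cap}. The open unit balls centered in $B(0,1)$ cover the compact
ball $B(0,2^{1-1/d})$. So there is a finite set $X\subseteq B(0,1)$ with $\Vol(A_X)\ge2^{d-1}$, where $A_X$ is the union of the
unit balls centered in $X$.

Choose $C\subseteq X$ maximizing $\Vol(A_C)-2\varepsilon|C|$. Comparing $C$ with $C\cup\{x\}$ gives
\begin{equation}
\label{eq:core}
\Vol(B_x\setminus A_C)\le2\varepsilon\qquad\text{for all }x\in X.
\end{equation}
Comparing $C$ with the empty set, and applying Lemma~\ref{lem:cap} with $y=0$, gives
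$2\varepsilon|C|\le\Vol(A_C)\le R^d+\varepsilon|C|$. Hence $|C|\le R^d/\varepsilon$.

Let $D$ be a set of $|C|+\lceil2^{1/r}\rceil$ points whose unit balls are pairwise disjoint. For each $x\in X$ create a group
$S_x$ of $m=|C|+|D|+1$ new players: one at each point of $C$, one at each point of $D$, and one more at $x$. The volume $a$
covered by such a group satisfies $m/2\le|D|\le a\le m$.

We claim that these groups form a Nash Equilibrium. Suppose $S_x$ receives one or more players from one other group. By
\eqref{eq:core} its coverage grows by at most $2\varepsilon\le\frac{1-r}{2m}\,a$. Its size is multiplied by at least
$1+\frac1m>e^{1/(2m)}$. So its utility is multiplied by less than
\[
\Big(1+\frac{1-r}{2m}\Big)e^{-(1-r)/(2m)}\le1 .
\]
This rules out every merge and every defection to another group. A player who defects to an empty group also loses, since he gets
utility $1$ and $u(S_x)\ge m^r/2>1$.

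Finally, $m<2R^d/\varepsilon+2^{1/r}+2\le\frac12c_rR^d$ and $\Vol(A)\ge2^{d-1}$. So each group covers a fraction less than
$c_r2^{-d}R^d$, and Lemma~\ref{lem:cap} gives the stated bound. This bound and the finitely many utility comparisons are strict,
and volumes depend continuously on the locations. They therefore survive a small perturbation that makes all the locations
distinct.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rate}}
We repeat the double count of Theorem~\ref{thm:graph} with balls of radius $R$.

\begin{proof}
Take $R$ from Lemma~\ref{lem:cap} with $\varepsilon=r/2$. Let $y\in A$, say $y\in B_x$. By Lemma~\ref{lem:outsider} the set
$B_x\cap A_S$ has volume more than $r$, and at most $r/2$ of this lies outside $B(y,R)$. Fubini's theorem now gives
\[
\frac r2\Vol(A)\le\int_{\mathbb{R}^d}\Vol\big(A_S\cap B(y,R)\big)\,d\!\Vol(y)=R^d\Vol(A_S),
\]
and the bound on $R^d$ completes the proof.
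\end{proof}

\end{document}
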